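# Reliable Network Formation with Transfers: Short Backup Paths under Multiple Failures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Meirom, Mannor and Orda introduced a network formation game in which players pay for two node-disjoint routes to one another, and asked how selfishly formed networks cope with several failures. We study the game with $k$ disjoint routes and monetary transfers. Consider $n\ge100k$ identical players, each paying $c$ per link and the average length of its best $k$ routes to each destination. We prove that every stable network has diameter at most $n^{o(1)}(1+kc/n)$ after any $k-1$ failures, and that the price of anarchy is at most $2^{O(\sqrt{\log n})}$, uniformly in $k$. For fixed $\varepsilon>0$, both quantities are bounded by a constant when $kc\le n^{1-\varepsilon}$. For $k\ge2$ and $18n/k\le c\le n^{2-\varepsilon}/k^2$, the price of anarchy is $2^{\Theta(\sqrt{\log n})}$. The upper bounds extend to major and minor players, under a condition on their numbers.

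## I. Introduction

The links of the Internet result from contracts between independent Autonomous Systems. No authority ensures that traffic still has a short route when several of these systems fail together. Whether self-interest provides such routes is a question about network formation games.

In the game of Fabrikant et al. [3], each of $n$ players buys links at price $\alpha$ and pays its total distance to the others. Demaine et al. [4] showed that the price of anarchy is at most $2^{O(\sqrt{\log n})}$, and is constant for $\alpha\le n^{1-\varepsilon}$. It is also constant for $\alpha>(1+\varepsilon)n$ [5]. Recently, Alimi et al. [6] proved a lower bound of $\Omega(\sqrt{\log n/\log\log n})$, and Schlegel [7] proved one of $2^{\Omega(\sqrt{\log n})}$ for the max-distance game. When links need the consent of both ends and payments are forbidden, the price of anarchy can be polynomial [4], [9]. All of these results concern a single route per pair.

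Less is known when failures matter. Several models reward connectivity but disregard route lengths [10], [11], [12]. Chauhan et al. [13] charge distances after one random link failure, and bound the price of anarchy by $O(1+\alpha/\sqrt n)$. Meirom, Mannor and Orda [1], [2] charge heterogeneous players for a primary route and a disjoint backup. With monetary transfers, and with link prices small compared to the importance of a major player, they report short cycles and a constant price of anarchy in large networks. They leave open the effect of multiple failures, and the choice of incentives that promote reliability.

We address these questions by letting players pay for $k$ disjoint routes and by allowing transfers. Stable networks are then $k$-connected for a simple reason. The difficulty is the *length* of the routes, since a $k$-connected graph of diameter two can have diameter $\Omega(n)$ after $k-1$ failures. The argument of [4] grows balls along shortest paths, and it does not carry over. The cost of $k$ disjoint routes does not add up along a path, and a shortcut for one route may be blocked by the others.

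Our contributions are listed below for $n\ge100k$ identical players, equally weighted routes, link price $c$ and transfers. No hidden constant depends on $k$.

- **Every backup route is short.** In a stable network, any two players are joined by $k$ disjoint paths, each of length at most $2^{O(\log^{2/3}n)}(1+kc/n)$. If $kc\le n^{1-\varepsilon}$, their lengths are bounded by a function of $\varepsilon$ alone (Theorem 14).
- **The single-route efficiency bounds hold for every $k$.** The price of anarchy is at most $2^{O(\sqrt{\log n})}$, and is bounded by a function of $\varepsilon$ if $kc\le n^{1-\varepsilon}$ (Theorem 16).
- **The general efficiency bound is tight**, up to the constant in the exponent, for $k\ge2$ and $18n/k\le c\le n^{2-\varepsilon}/k^2$ (Corollary 18).

To our knowledge, these bounds are new already for $k=2$. The upper bounds rest on a statement about graphs (Theorem 4): if the best $k$ disjoint paths between even one pair include a long path, then a single new link gives some vertex a large saving on average over all destinations.

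The proof keeps the scale-by-scale plan of [4], but replaces distances by the dual potentials of minimum-cost flows. Our comparison of potentials is a form of a standard monotonicity property of network flows [14], [15], and Lemma 7 is related to the suboptimality property in [16]. We also use the sampling argument of [17], [18] and the blocking-set argument of [19]. The lower bound starts from the graphs of Lavrov, Loh and Messegué [8], whose subdivisions were used in [7].

Section II defines the game. Section III bounds route lengths, Section IV treats the price of anarchy, and Section V concludes.

## II. Model

As in [1], the set $V$ of $n$ players consists of *major* players $T_A$ and *minor* players $T_B$. A destination $w$ has weight $a_w=A\ge1$ if it is major and $a_w=1$ otherwise. Put $W=\sum_w a_w$. Player $u$ pays $c_u\in\{c_A,c_B\}$ per incident link according to its type, where $0<c_A\le c_B$. *Identical players* means $T_A=\emptyset$ and $c=c_B$.

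A network is a simple graph on $V$. Paths with the same ends are *disjoint* if they are distinct and share no internal node. Logarithms are binary.

### A. Basic model

**Definition 1.** Let $D_q(u,w)$ be the least total length of $q$ disjoint $u$–$w$ paths, with $D_0=0$. The *marginal length* of the $q$-th route is
$$\lambda_q(u,w)=D_q(u,w)-D_{q-1}(u,w).$$
If there are no $q$ disjoint paths, it is a penalty $\mathcal Q\to\infty$. Given weights $\delta_1\ge\dots\ge\delta_k>0$ with sum one, the cost of player $u$ is
$$C(u)=c_u\deg(u)+\sum_{w\ne u}a_w\sum_{q=1}^k\delta_q\lambda_q(u,w).$$
The two terms are its *link cost* and its *routing cost*.

Put $\omega_q=\delta_q-\delta_{q+1}$, with $\delta_{k+1}=0$. In a $k$-connected network,
$$\sum_q\delta_q\lambda_q=\sum_q\omega_qD_q,\qquad \sum_q q\,\omega_q=1 .$$
Thus a fraction $q\omega_q$ of the traffic is spread over the best $q$ routes.

Our main case is that of *equal weights*, $\delta_q=1/k$, where a pair is charged $D_k/k$. For $k=2$ this is exactly the game of [1] with frequent failures and symmetric requirements. Decreasing weights model rarer failures. In that case our cost is a variant of the one in [1], and the two agree whenever some shortest pair of disjoint paths contains a shortest path.

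By convexity of minimum-cost flow, $\lambda_q$ is nondecreasing in $q$. We set $\lambda_0=0$. Every path of an optimal system of $q$ paths has length at most $\lambda_q$, because the other paths have total length at least $D_{q-1}$.

Our upper bounds for the game assume
$$n\ge100k,\quad |T_B|\ge|T_A|,\quad\text{and either }|T_A|\ge100k\text{ or }A|T_A|\le|T_B|.\tag{$\star$}$$
For identical players this only says $n\ge100k$.

### B. Utility transfer

With transfers, the two ends of a link act on the sum of their costs [1].

**Definition 2.** A network is *stable* if no addition or removal of a single link $uv$ strictly lowers $C(u)+C(v)$. The *social cost* is $\sum_uC(u)$. The *price of anarchy* (PoA) is the largest social cost of a stable network divided by the least social cost of any network.

## III. Routing Analysis

We first isolate the consequence of stability that controls route lengths. For distinct nonadjacent $u,v$ and for $w\neq u$, let $\gamma_q(u,v,w)$ be the decrease in $D_q(u,w)$ caused by adding $uv$. For all other triples, put $\gamma_q=0$.

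**Definition 3.** Let $\beta>0$. A graph is *$(k,\beta)$-saturated* if it is $k$-connected and has a set $T$ of at least $100k$ vertices such that
$$\sum_{w\in T}\gamma_k(u,v,w)\le\beta|T|\quad\text{for all }u,v .$$

**Theorem 4.** *In a $(k,\beta)$-saturated graph on $n$ vertices, every pair of vertices satisfies:*

*A) $\lambda_k\le\Gamma\cdot(1+\beta)$, where $\Gamma=2^{O(\sqrt{\log n}+(\log n\log k)^{1/3})}$.*

*B) $D_k/k\le2^{O(\sqrt{\log n})}(1+\beta)$.*

*C) $\lambda_k\le2^{O(1/\varepsilon^2)}(1+\beta n^\varepsilon)$ for every $\varepsilon\in(0,1]$.*

*All hidden constants are absolute.*

The idea is to maintain a set of landmarks to which every vertex has many cheap disjoint paths. Initially every vertex is a landmark. We repeatedly keep a small random sample of the landmarks and roughly double the permitted length. If this often failed for a vertex $u$, then a few landmarks would shorten the routes from $u$ to many destinations, contrary to saturation.

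One round of this process gives up a small fraction of the $k$ routes. Later rounds recover them by sending the routes already known to be short to a single vertex, called the anchor.

### A. Setup & Definitions

Replace each vertex $x$ by two *ports* $x^-,x^+$ and an arc $(x^-,x^+)$ of cost $0$. Replace each link $xy$ by arcs $(x^+,y^-)$ and $(y^+,x^-)$ of cost $1$. All arcs have capacity one, and all flows are integral. Then $D_q(u,w)$ is the least cost of a flow of value $q$ from $u^+$ to $w^-$.

The residual digraph of a flow consists of the unused arcs and the reversed used arcs, the latter with negated costs. We use the standard facts on residual digraphs and shortest augmenting paths [14].

A *potential* for a flow $f$ is a real function $p$ on the ports such that, for every arc $(y,z)$,
$$p(z)-p(y)\ \ge\ \mathrm{cost}(y,z)\ \text{ if $f$ uses it},\qquad p(z)-p(y)\ \le\ \mathrm{cost}(y,z)\ \text{ otherwise}.$$
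A flow with a potential has no cycle. It therefore splits into paths, along which $p$ is nondecreasing. The number of paths is its *size*. An arc $(x^-,x^+)$ on which $p$ increases must be used, so for every $\theta$,
$$|\{x:\ p(x^-)\le\theta<p(x^+)\}|\le\text{size of }f.\tag{1}$$

Let $z\mapsto z^*$ exchange the two ports of every vertex. Exchanging ports and reversing arcs turns $f$ into its *mirror* $f^*$, which has the potential $p^*(z)=-p(z^*)$. Finally, $\mathrm{in}_f(U)$ denotes the net inflow of $f$ into a set $U$ of ports.

**Lemma 5.** *Let $f,g$ have potentials $p,p'$, and let $U=\{z:p(z)-p'(z)>\theta\}$. Then $\mathrm{in}_f(U)\ge\mathrm{in}_g(U)$.*

*Proof.* Along an arc entering $U$, the increment of $p$ exceeds that of $p'$. So if $g$ uses the arc, $f$ does too. Likewise, an arc leaving $U$ that is used by $f$ is used by $g$. ∎

The next lemma gives a potential that measures the value of new links. From here on, the graph is $k$-connected.

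**Lemma 6.** *For $u\ne w$ and $1\le q\le k$, there is an integer function $\pi=\pi_q^{uw}\ge0$ with the following properties.*

*a) It is a potential for optimal flows of sizes $q-1$ and $q$ from $u^+$ to $w^-$. Also $\pi(u^-)=\pi(u^+)=0$ and $\pi(w^-)=\lambda_q(u,w)$.*

*b) If $v\ne u$ is not adjacent to $u$, then $\gamma_q(u,v,w)=\max\{0,\pi(v^-)-1\}$. If $v\ne w$ is adjacent to $u$, then $\pi(v^-)\le1$.*

*Moreover, $\gamma_1\le\gamma_2\le\dots\le\gamma_k$ for every triple.*

*Proof.* Take an optimal flow of size $q-1$, and let $d(z)\le\infty$ be the residual distance from $z$ to $w^-$. Then $d(u^-)=d(u^+)=\lambda_q$. The function $\lambda_q-d$ satisfies the potential inequalities for this flow, and for the flow obtained by augmenting along a shortest path. It is nonnegative along both flows. Hence $\pi=\max\{0,\lambda_q-d\}$ satisfies a).

The cheapest flow that sends $q-1$ units from $u^+$ and one unit from $v^-$ to $w^-$ costs $D_{q-1}+d(v^-)$. After a new link $uv$ is added, the optimum is therefore $\min\{D_q,\ D_{q-1}+d(v^-)+1\}$. This gives the first part of b).

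Now let $v\ne w$ be adjacent to $u$. Only one arc leaves $v^-$, so a flow of the kind just described uses no arc entering $v^-$. Adding $(u^+,v^-)$ to it shows $D_q\le D_{q-1}+d(v^-)+1$, which is the second part.

For the last claim, let $D'$ refer to the graph with $uv$ added. Take an optimal flow $f$ of size $q$ in the new graph, and an optimal flow $g$ of size $q+1$ in the old one. The difference $g-f$ contains a simple path from $u^+$ to $w^-$. This path involves neither new arc, since it cannot traverse $(u^+,v^-)$ backwards and $f$ does not use $(v^+,u^-)$. Moving the path from $g$ to $f$ gives $D'_{q+1}+D_q\le D'_q+D_{q+1}$, that is, $\gamma_q\le\gamma_{q+1}$. ∎

**Lemma 7.** *Let $1\le q\le k$.*

*a) Let $\pi$ be a potential for a flow $f$ of size less than $q$. Let $g$ be a flow of paths from $x^+$, with a potential $p$ such that $p(x^+)=0$. If at least $q$ paths of $g$ end at ports $z$ with $p(z)\le r$ and $\pi(z^*)\le t$, then $\pi(x^-)\le r+t$.*

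*b) $\pi_q^{uw}(v^-)\le\lambda_q(u,v)$ for every $v\ne u$.*

*c) If $k$ vertices $v\notin\{u,w\}$ satisfy $\lambda_q(u,v)\le r$ and $\lambda_q(v,w)\le r$, then $\lambda_q(u,w)\le2r$.*

*Proof.* a) Otherwise $U=\{\pi-p^*>r+t\}$ contains $x^-$. All paths of $g^*$ end in $U$, and at least $q$ of them start outside it. Thus $\mathrm{in}_{g^*}(U)\ge q>\mathrm{in}_f(U)$, contrary to Lemma 5.

b) Apply a) with $t=0$ to an optimal flow of size $q$ from $v^+$ to $u^-$.

c) Write $\pi=\pi_q^{uw}$ and $\lambda=\lambda_q(u,w)$. By b), $\pi(v^-)\le r$. The function $\lambda+\pi^*$ is a potential for a flow of size $q-1$ and vanishes at $w^+$. The argument of b) therefore gives $\lambda-\pi(v^+)\le r$. If $\lambda>2r$, all $k$ vertices satisfy $\pi(v^-)\le r<\pi(v^+)$, contrary to (1). ∎

### B. Fans

To break ties, fix distinct numbers $\xi_0$ and $\xi_s$, $s\in V$, in $(0,1)$.

**Definition 8.** Fix a *center* $x$, a set $R$ of *landmarks* and an integer *radius* $r\ge2$. Optionally, fix an *anchor* $o\neq x$ and an integer *bonus* $b\ge1$. Consider flows of paths from $x^+$ whose ends are as follows.

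- For each $s\in R\setminus\{x\}$, at most one path ends at $s^+$. It earns $r-\xi_s$, and we say that $s$ is *used*.
- If there is an anchor, any number of paths end at $o^-$. Each earns $r+b-\xi_0$.

A *fan* is such a flow that maximizes earnings minus cost.

Equivalently, add *return arcs* from the permitted ends to $x^+$, with the negated earnings as costs, and take a minimum-cost circulation. Let $\sigma$ be the residual distance from $x^+$ in this network, capped at a sufficiently large constant. Then $\sigma$ is a potential for the fan, $\sigma(x^+)=0$, and
$$
\begin{aligned}
\sigma(s^+)&\le r-\xi_s&&\text{if $s$ is used},\\
\sigma(s^+)&\ge r-\xi_s&&\text{if $s\in R\setminus\{x\}$ is unused},\\
\sigma(o^-)&\ge r+b-\xi_0,&&\text{with equality if a path ends at }o^- .
\end{aligned}\tag{2}
$$
We call $\sigma$ *the* potential of the fan. A landmark $w$ is *remote* if $w\ne x$, $w$ is not adjacent to $x$, and $\sigma(w^-)>r-1$.

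**Lemma 9.**

*a) The size of a fan and its set of used landmarks are uniquely determined.*

*b) Adding an anchor does not lower the size. Adding a landmark raises it by zero or one.*

*c) If $s\ne x$ and $\sigma(s^+)\le r-\xi_s$, then the fan with landmarks $R\cup\{s\}$ uses $s$.*

*d) If the size is less than $k$, all but at most $3k$ landmarks are remote.*

*e) A fan with $R=V$, $r=2$ and no anchor has size at least $k$.*

*Proof.* a) Two optimal circulations differ by simple residual cycles of cost zero. Such a cycle passes through $x^+$ at most once, so it contains at most one forward return arc and at most one other, backward return arc. If it contains either, its cost is not an integer. Hence the two circulations agree on the return arcs.

b) A new optimum arises from the old one by simple cycles through the new return arc, since all other cycles have nonnegative cost and can be discarded. Each such cycle raises the size by zero or one. For a landmark there is at most one cycle.

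c) This is clear if $s$ is already used. Otherwise, a shortest simple residual path to $s^+$ contains at most one return arc, which is not that of $s$. Comparing fractional parts gives $\sigma(s^+)<r-\xi_s$. The return arc of $s$ then closes a negative cycle, so every new optimum uses it.

d) An unused landmark $w\ne x$ has $\sigma(w^+)>r-1$. By (1), fewer than $k$ of these have $\sigma(w^-)\le r-1$. If $w$ is adjacent to $x$ and $\sigma(w^-)>r-1\ge1$, the arc $(x^+,w^-)$ is used, which also happens fewer than $k$ times. It remains to exclude $x$ and the used landmarks.

e) Otherwise some arc $(x^+,s^-)$ is unused, so $\sigma(s^-)\le1$. A path of the fan reaching $s^-$ would contain at least two links and force $\sigma(s^-)\ge2$. Thus $(s^-,s^+)$ is unused and $\sigma(s^+)\le1$, contrary to (2). ∎

### C. Thinning the landmarks

Let the graph be $(k,\beta)$-saturated, with $T$ as in Definition 3 and $N=|T|$. Fix integers $t\ge1$, $b\ge1$ and $1\le J\le k$ such that
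$$\eta:=\beta/t\le1/100,\qquad\lambda_{k-J}(x,y)<b\ \text{ for all }x\ne y.\tag{3}$$
So $J$ is the number of routes not yet known to be short. All anchors below have bonus $b$.

**Lemma 10.**

*a) An anchored fan of size at most $k$ uses at most $J$ landmarks.*

*b) Let $F_1$ be a fan of radius $\rho+b+1$ without an anchor, where $\rho\ge 2$, and let $o$ be a remote landmark of $F_1$. The fan $F$ with the same center and landmarks, radius $\rho$ and anchor $o$ has size at most that of $F_1$.*

*Proof.* a) We may assume $J<k$. Let the fan have center $u$, radius $\rho$, anchor $o$ and potential $\sigma$. By (2) and (3), the set $U=\{\sigma-\pi_{k-J}^{uo}>\rho\}$ contains $o^-$. It contains neither $u^+$ nor the port $s^+$ of any used landmark. By Lemma 5, at least $k-J$ paths end at the anchor.

b) Let $\sigma_1,\sigma$ be the potentials and $U=\{\sigma_1>\sigma\}$. The common source is outside $U$. By Lemma 5, $F_1$ has at least as many paths ending in $U$ as $F$ has.

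If a path of $F$ ends at $o^-$, then $\sigma(o^-)<\rho+b<\sigma_1(o^-)$, so it ends in $U$. If a path of $F$ ends at $s^+\notin U$, then $\sigma_1(s^+)\le\sigma(s^+)<\rho$, so $F_1$ uses $s$ too. Hence $F_1$ also has at least as many paths ending outside $U$. ∎

Call $v$ *useful* for $(u,w)$ if $\gamma_k(u,v,w)\ge t$. By saturation,
$$\text{for fixed $u$ and $v$, there are at most $\eta N$ vertices $w\in T$ with $v$ useful for $(u,w)$.}\tag{4}$$
By Lemma 6, if $v$ is not useful for $(u,w)$, then for every $q\le k$,
$$\pi_q^{uw}(v^-)\le t,\quad\text{provided that $v\ne w$ or that $w$ is not adjacent to $u$.}\tag{5}$$

For $w\in T\setminus\{u\}$, let $L(u,w)$ be the set of members of $T$ that are not useful for $(u,w)$. Call $(u,w)$ *ordinary* if $|L(u,w)|\ge N/2$. By (4), for each $u$ at most $2\eta N$ of these pairs are not ordinary. Let $\mathcal L$ be the family of the sets $L(u,w)$ over all ordinary pairs. It has at most $n^2$ members.

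A set $R$ is a *$(q,r)$-net* if, for every center and every $L\in\mathcal L$, the fan with landmarks $R\cup L$, radius $r$ and no anchor has size at least $q$. By Lemma 9e, $V$ is a $(k,2)$-net.

The next lemma is the main step. A fan that is too small singles out a set $S$, independent of the destination, that contains useful vertices for many destinations.

**Lemma 11.** *Let $R$ be a $(q+\Delta,r)$-net, where $1\le q\le q+\Delta\le k$, and put $\rho=2r+b+t+1$. Let $F$ be a fan of size less than $q$, with center $u$, radius $\rho$, anchor $o$, potential $\sigma$ and any set of landmarks. Put*
$$S=\{\text{landmarks used by }F\}\cup\{s\in R\setminus\{u\}:\ \sigma(s^+)\le\rho-\xi_s\}.$$
*Let $w$ be a remote landmark of $F$ such that $(u,w)$ is ordinary, and suppose that $\pi=\pi_q^{uw}$ is at most $t$ at both ports of $o$. Then more than $\Delta$ members of $S$ are useful for $(u,w)$.*

*Proof.* Suppose that at most $\Delta$ are. Put $\theta=r+b+t$, so that $\rho-r=\theta+1$.

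*Step 1: if $\sigma(x^+)\le\rho-r$, then $\pi(x^-)\le\theta$.* For $x=o$ this holds by assumption. Otherwise, let $g$ be the fan with center $x$, radius $r$, anchor $o$ and landmarks $R\cup L(u,w)\cup S$. Let $p$ be its potential. By Lemma 9b, $g$ has size at least $q+\Delta$.

We claim that $g$ uses no $y\in R\setminus(S\cup\{u\})$. Suppose it does, and let $U=\{\sigma-p>\rho-r\}$. Then $y^+\in U$ and $x^+\notin U$. By (2), a path of $F$ that ends in $U$ does not end at $o^-$. It thus ends at some $s^+$ with $s\in S\setminus\{x\}$, and
$$p(s^+)<\sigma(s^+)-\rho+r\le r-\xi_s .$$
So $g$ uses $s$ as well. Since $F$ does not use $y$, we get $\mathrm{in}_g(U)>\mathrm{in}_F(U)$, contrary to Lemma 5.

All landmarks used by $g$ therefore lie in $S\cup L(u,w)\cup\{u\}$, and at most $\Delta$ of them are useful. By (5) and $\pi(o^+)\le t$, at least $q$ paths of $g$ end at ports $z$ with $\pi(z^*)\le t$. These ports have $p(z)\le r+b$. Lemma 7a gives $\pi(x^-)\le\theta$.

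*Step 2: $F$ has size at least $q$.* Let $Y=\{x:\pi(x^-)\ge\theta+1\}$, and note that $u\notin Y$. Let $P$ be the flow of size $q$ from Lemma 6a. Obtain $P'$ by stopping each path at $x^+$, where $x$ is its first internal vertex in $Y$, if there is one. Define
$$\pi'(x^-)=\min\{\pi(x^-),\theta+1\},\qquad
\pi'(x^+)=\begin{cases}\theta+1,&x\in Y,\\ \min\{\pi(x^+),\theta\},&x\notin Y.\end{cases}$$

We check that $\pi'$ is a potential for $P'$. First let $x\notin Y$. Since $\pi$ is nondecreasing along $P$, an arc leaving a port of $x$ is used by $P'$ exactly when it is used by $P$. Its inequality survives, because $\pi$ is capped at $\theta$ at its tail and at $\theta$ plus the cost of the arc at its head. Now let $x\in Y$. The arc $(x^-,x^+)$ satisfies its inequality with equality. The arcs leaving $x^+$ are unused by $P'$, and $\pi'$ is maximal at $x^+$.

Every path of $P'$ ends in $U=\{\sigma>\pi'\}$. Indeed, Step 1 gives $\sigma(x^+)>\theta+1$ for $x\in Y$, and remoteness gives $\sigma(w^-)>\rho-1\ge\theta+1$. As $u^+\notin U$, Lemma 5 gives $\mathrm{in}_F(U)\ge q$. This contradicts the size of $F$. ∎

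By (4), the set $S$ must be large. We now show that it is small on average when the landmarks of $F$ include a random sample of $R$. Put $\ell=\lceil3\log n\rceil+2$.

**Lemma 12.** *Let $m\ge8$, $\Delta=\lfloor30\eta Jm\rfloor$ and $1\le q\le k-\Delta$. If $R$ is a $(q+\Delta,r)$-net, then there is a $(q,\,2r+2b+t+2)$-net with at most $2\ell|R|/m$ members.*

*Proof.* Let $\rho$ be as in Lemma 11, so that the new radius is $\rho+b+1$. Fix $u\in V$ and $L\in\mathcal L$. Form $R'$ by keeping each member of $R$ independently with probability $1/m$. Let $F_1$ be the fan with center $u$, landmarks $R'\cup L$, radius $\rho+b+1$ and no anchor. Say that $R'$ *fails* if $F_1$ has size less than $q$. We show that this has probability at most $1/2$.

For $o\in T\setminus\{u\}$, let $F_o$ be the fan with the same center and landmarks, radius $\rho$ and anchor $o$. If its size is less than $q$, let $Z_o$ be the cardinality of the set $S$ that Lemma 11 associates with it. Otherwise let $Z_o=0$.

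*Step 1: $\mathbb E Z_o\le J(m+1)$.* For $s\in R\setminus\{u\}$, let $E_s$ be the event that, after $s$ is added to the landmarks of $F_o$, the resulting fan uses $s$ and has size at most $k$. This event is independent of whether $s\in R'$. By Lemma 10a,
$$\frac1m\sum_s\Pr[E_s]=\sum_s\Pr[E_s\text{ and }s\in R']\le J .$$
If $F_o$ has size less than $q$, it uses at most $J$ landmarks. By Lemma 9b and 9c, $E_s$ holds for every other member $s$ of $S$. Hence $\mathbb EZ_o\le J+Jm$.

*Step 2: if $R'$ fails, then $\sum_oZ_o\ge2.25\,NJm$.* Let $w\in T\setminus\{u\}$ be nonadjacent to $u$. Say that $w$ *exposes* $o\in T$ if $\pi_q^{uw}$ exceeds $t$ at a port of $o$. By (5), either $o$ is then useful for $(u,w)$, or $\pi_q^{uw}(o^-)\le t<\pi_q^{uw}(o^+)$. By (4) and (1), there are at most $\eta N^2+kN\le N^2/50$ such pairs $(o,w)$. Call $o$ *safe* if at most $N/8$ vertices expose it. At most $0.16N$ members of $T$ are unsafe.

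Suppose that $R'$ fails. By Lemma 9d, at least $(0.5-0.03-0.16)N\ge0.3N$ members $o$ of $L$ are both safe and remote for $F_1$. Fix one of them. By Lemma 10b, $F_o$ has size less than $q$.

At least $(0.5-0.03-0.125-0.02)N\ge N/4$ members $w$ of $L$ are remote for $F_o$, do not expose $o$, and form an ordinary pair $(u,w)$. Lemma 11 applies to each of them. Counting useful vertices by (4), we obtain
$$Z_o\,\eta N\ge(\Delta+1)N/4 .$$
Thus $Z_o\ge7.5Jm$, and Step 2 follows.

Together, the two steps bound the failure probability by $(m+1)/(2.25m)\le1/2$.

Now take the union of $\ell$ independent samples. There are at most $n^3$ pairs $(u,L)$, so by Lemma 9b the union is a net with the required parameters with probability at least $3/4$. By Markov's inequality, it has at most $2\ell|R|/m$ members with probability at least $1/2$. Some outcome has both properties. ∎

### D. Results

Thinning until no landmark is left completes one round.

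**Proposition 13.** *Assume (3). For $M\ge2$, put*
$$h=\lfloor\log n/\log M\rfloor+1,\qquad\Lambda=60\ell h,\qquad J'=\lfloor\Lambda M\eta J\rfloor .$$
*If $J'<k$, then $\lambda_{k-J'}<2^{h+3}(b+t)$ for all pairs.*

*Proof.* Start from the $(k,2)$-net $V$ and apply Lemma 12 $h$ times with $m=2\ell M$. The total loss in the number of paths is $h\Delta\le J'$. The last net has at most $n/M^h<1$ members. So the empty set is a $(q,r)$-net, with
$$q=k-J',\qquad r=2^h(2b+t+4)-(2b+t+2).$$

Let $(u,w)$ be ordinary. The fan of radius $r$ with center $w$ and landmarks $L(u,w)$ has at least $q$ paths, which end at landmarks other than $w$. By (5) and Lemma 7a,
$$\lambda_q(u,w)=\pi_q^{uw}(w^-)\le r+t .$$
For any $u\ne u'$, at least $N-2-4\eta N\ge k$ vertices $w$ make both $(u,w)$ and $(u',w)$ ordinary. Lemma 7c gives $\lambda_q(u,u')\le2(r+t)<2^{h+3}(b+t)$. ∎

*Proof of Theorem 4.* Fix $M\ge2$ and take $t=\lceil\beta\Lambda M^2\rceil$. Condition (3) holds with $J=k$ and $b=1$. Each application of Proposition 13 replaces $J$ by an integer at most $J/M$, and replaces $b$ by $2^{h+3}(b+t)$. After at most $\lfloor\log k/\log M\rfloor+1$ rounds we reach $J=0$. Therefore
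$$\lambda_k\le(1+\beta\Lambda M^2)\cdot2^{\left(\frac{\log n}{\log M}+5\right)\left(\frac{\log k}{\log M}+1\right)}.\tag{6}$$

A) Take $\log M=\sqrt{\log n}+(\log n\log k)^{1/3}$ in (6), and note that $\Lambda=O(\log^2n)$.

B) Here single rounds suffice. Take $\log M=\sqrt{\log n}$, $J=k$ and $b=1$. For $1\le j\le k$, choose $t=\lfloor\beta\Lambda Mk/j\rfloor+1$. Then (3) holds and $J'\le j-1$, so
$$\lambda_{k+1-j}\le2^{h+3}(2+\beta\Lambda Mk/j).$$
Summing over $j$ gives $D_k/k\le2^{h+3}\big(2+\beta\Lambda M(1+\ln k)\big)$.

C) If $n^{\varepsilon/3}<2$, use $\lambda_k\le D_k\le2n$. Otherwise take $M=n^{\varepsilon/3}$ in (6), so that $\Lambda M^2=O(\varepsilon^{-2}n^\varepsilon)$. ∎

We now return to the game.

**Theorem 14.** *Assume $(\star)$, let $q\le k$, and put $\beta_q=4c_B/(\delta_qW)$. Every stable network is $k$-connected and $(q,\beta_q)$-saturated. Hence, for every $\varepsilon\in(0,1]$, any two players are joined by $q$ disjoint paths, each of length at most*
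$$\min\left\{\Gamma\cdot(1+\beta_q),\ \ 2^{O(1/\varepsilon^2)}(1+\beta_qn^\varepsilon)\right\}.$$
*The same expression bounds the diameter after any $q-1$ nodes or links fail.*

*Proof.* If the network is not $k$-connected, some nonadjacent $u,v$ have fewer than $k$ disjoint paths. Adding $uv$ removes a penalty $\mathcal Q$, contrary to stability.

Take $T=V$ if $A|T_A|\le|T_B|$, and $T=T_A$ otherwise. Then $|T|\ge100k$, and the least weight $a$ in $T$ satisfies $a|T|\ge W/2$. Adding a link $uv$ cannot raise the routing cost of $v$. By stability and the last claim of Lemma 6,
$$2c_B\ \ge\ \sum_wa_w\sum_{i}\omega_i\gamma_i(u,v,w)\ \ge\ a\,\delta_q\sum_{w\in T}\gamma_q(u,v,w).$$
So the network is $(q,\beta_q)$-saturated, and Theorem 4 bounds $\lambda_q$. Finally, $q-1$ failures leave intact one of the $q$ paths between any two surviving players. ∎

For identical players and equal weights, $\beta_k=4kc/n$. If $kc\le n^{1-\varepsilon}$, every stable network thus keeps a bounded diameter under any $k-1$ failures, even when $k$ is a power of $n$.

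## IV. Efficiency Analysis

### A. Upper bounds

Short routes do not by themselves imply a low social cost, since players might buy too many links. The next lemma limits this expense.

**Lemma 15.** *For every integer $\kappa\ge1$, the total link cost of a stable $k$-connected network $G$ is at most $4\kappa nW+64\kappa kc_Bn^{1+1/\kappa}$.*

*Proof.* Call a link $uv$ *redundant* if $G-uv$ has $2k$ disjoint $u$–$v$ paths of length at most $2\kappa$. In that case $G-uv$ is $k$-connected, since a smaller separator would have to separate $u$ from $v$. In $G-uv$ we have $\lambda_k(u,v)\le D_{2k}(u,v)/k\le4\kappa$.

By Lemmas 6b and 7b, applied to $G-uv$, removing a redundant link $uv$ raises $D_q(u,w)$ by at most $4\kappa$. There is no increase unless $uv$ is one of the $q$ links at $u$ in a fixed optimal system for $(u,w)$. By stability, $c_u+c_v$ is at most the increase in the routing costs of $u$ and $v$. Summing over the redundant links bounds their cost by
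$$\sum_u\sum_wa_w\sum_q\omega_q\,q\cdot4\kappa=4\kappa nW .$$

For any other link $e=uv$, take a maximal family of disjoint $u$–$v$ paths of length at most $2\kappa$ in $G-e$. Its internal vertices form a set $X_e$, of size at most $4k\kappa$, that meets every such path. Sample vertices independently with probability $p=1/(8k\kappa)$. Keep $e$ if both its ends are sampled and no member of $X_e$ is. This has probability at least $p^2/2$.

The kept links contain no cycle of length at most $2\kappa$. By the Moore bound, such a graph on $n'\le n$ vertices has at most $2n'n^{1/\kappa}$ links. Taking expectations, the number of links that are not redundant is at most $4n^{1+1/\kappa}/p$. Each of them costs at most $2c_B$. ∎

**Theorem 16.** *Assume $(\star)$. The following hold with absolute hidden constants.*

*A) With equal weights, $\mathrm{PoA}\le2^{O(\sqrt{\log n})}$.*

*B) With any weights, $\mathrm{PoA}\le2^{O(\sqrt{\log n}+(\log n\log k)^{1/3})}$.*

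*C) With any weights, if $kc_B\le Wn^{-\varepsilon}$ for some $\varepsilon\in(0,1]$, then $\mathrm{PoA}\le2^{O(1/\varepsilon^2)}$.*

*Proof.* An optimal network is $k$-connected, so all its degrees are at least $k$. Its social cost is therefore at least $kc_Bn/2+(n-1)W$. By Lemma 15 with $\kappa=\lceil\log n\rceil$, the link cost of a stable network is $O(\log n)$ times the optimum. In case C), the choice $\kappa=\lceil1/\varepsilon\rceil$ improves this factor to $O(1/\varepsilon)$.

For the routing cost, we combine Theorems 14 and 4. Note that $\sum_q\delta_q\beta_q=4kc_B/W$. The total routing cost is then at most
$$2^{O(\sqrt{\log n})}\,n(W+4kc_B),\qquad\Gamma\,n(W+4kc_B),\qquad2^{O(1/\varepsilon^2)}\,n(W+4kc_Bn^\varepsilon)$$
in the three cases, by Theorem 4B, 4A and 4C respectively. Dividing by the optimum completes the proof. ∎

### B. A matching lower bound

Reliability can lock a network in place, because no link at a node of degree $k$ can be removed. We build a network in which every link is of this kind and almost all pairs are about equally far apart, so that new links are worth little.

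We use the following result [8, Section 3.1]. For integers $m>h\ge1$, there is a graph on $m^h$ vertices with diameter at most $2^h-1$ in which, from each vertex, all but a fraction $h^2/m$ of the vertices are at distance exactly $2^h-1$. Take $m=4^h$, and write $\nu=4^{h^2}$ and $K=2^h-1$. The resulting graph $H$ has $\nu$ vertices and satisfies
$$\sum_y\big(K-d_H(x,y)\big)\le h^22^{-h}\nu\le2\nu\quad\text{for every }x.\tag{7}$$

**Theorem 17.** *Consider identical players, any weights, $k\ge2$ and $c\ge18\delta_1n$. Put $s=\lfloor c/(18\delta_1n)\rfloor$. For every integer $h\ge1$ with $n\ge1000ks\cdot16^{h^2}$,*
$$\mathrm{PoA}\ge\frac{2^h-8}{37k\delta_1}.$$

*Proof.* *Step 1: the network.* Obtain $H_s$ by replacing each edge of $H$ by a path of $s$ edges. Assign to each vertex of $H_s$ a nearest vertex of $H$ as its *home*. At each vertex $x$ of $H_s$ we place the following players.

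- A *cloud* of *core* players, consisting of nine blocks of size $\lfloor k/2\rfloor$.
- For each $y$ equal or adjacent to $x$, each block $X$ at $x$ and each block $Y\ne X$ at $y$, a *bundle* of $4k$ *relays*. All relays of the bundle have the same $k$ neighbors: the members of $X\cup Y$ and, if $k$ is odd, one more core player at $x$.

There are no other links. Players inherit the home of their location.

The sum of $\deg(x)+1$ over the locations with a given home is at most $3s\nu$. Each home therefore has at most $1000ks\nu\le\lfloor n/\nu\rfloor$ players. Enlarge the bundles until there are $n$ players, with $\lfloor n/\nu\rfloor$ or $\lceil n/\nu\rceil$ at each home. Call this network $G$.

Let $d_H(v,w)$ denote the distance between the homes of players $v$ and $w$. The network $G$ is bipartite, and consecutive core players on a path have equal or adjacent locations. Hence
$$d_G(v,w)\ge2\big(s\,d_H(v,w)-s-2\big)\ge2s\,d_H(v,w)-6s.\tag{8}$$
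Also, (7) gives $\sum_w(K-d_H(v,w))\le4n$ for every player $v$.

*Step 2: $\lambda_q(u,w)\le2s(K+1)+2$ for all $q\le k$ and $u\ne w$.* By induction on $q$, there is an optimal system of $q-1$ paths. It suffices to find one more disjoint path of at most the stated length. If $uw$ is a link outside the system, we are done, so assume that it is not.

Call a player *free* if it is not $u$ or $w$ and lies on no path of the system. We make three observations.

- *Every bundle has a free relay.* Its $k$ neighbors meet at most $4k$ links of the system. So at most $2k$ of its relays are internal to paths, and $2k+2<4k$.
- *Every cloud has a free player.* No path contains three players of one cloud, since a free relay would shorten it between the first and the third. So at most $2k<9\lfloor k/2\rfloor$ players of the cloud are not free.
- *If $u$ is a relay, it has a free neighbor, and likewise for $w$.* By optimality, each path contains at most one neighbor of $u$ other than $w$. If $w$ is a neighbor of $u$, one of the paths is the link $uw$. So at most $q-1$ neighbors are not free.

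Let $u'=u$ if $u$ is a core player, and let $u'$ be a free neighbor of $u$ otherwise. Define $w'$ in the same way. If $u'\ne w'$, join them through free relays and free core players, following a shortest path of $H_s$ between their locations. The diameter of $H_s$ is at most $s(K+1)$, so this gives the required path. In particular, $G$ is $k$-connected.

*Step 3: $G$ is stable.* Removing a link leaves a relay with degree $k-1$, which incurs the penalty $\mathcal Q$.

A system of $k$ paths from $u$ to $w$ that uses a new link $uv$ consists of $k-1$ paths of $G$ and one path of length at least $1+d_G(v,w)$. By Step 2 and (8),
$$\gamma_k(u,v,w)\le\max\{0,\ \lambda_k(u,w)-1-d_G(v,w)\}\le2s\big(K-d_H(v,w)\big)+9s.\tag{9}$$
The sum over $w$ is at most $17sn$. Since $\gamma_q\le\gamma_k$ and $\sum_q\omega_q=\delta_1$, each end of the new link saves at most $17\delta_1sn<c$.

*Step 4: the ratio.* By (8), the social cost of $G$ is at least $2s(K-7)n^2$. For comparison, join $k$ players to everyone. In that network every pair has $k$ disjoint paths of length at most two. As $c\le36\delta_1sn$ and $k\delta_1\ge1$, its social cost is at most
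$$2ckn+2n^2\le74k\delta_1sn^2.$$
The ratio of the two costs is as claimed. ∎

With equal weights, $k\delta_1=1$ and $ks\le k^2c/n$. Taking the largest admissible $h$, and using Theorem 16A, gives the following.

**Corollary 18.** *Fix $\varepsilon>0$. For identical players, equal weights, $k\ge2$ and $18n/k\le c\le n^{2-\varepsilon}/k^2$,*
$$\mathrm{PoA}=2^{\Theta(\sqrt{\log n})}$$
*as $n\to\infty$, with constants depending only on $\varepsilon$.*

### C. Variants

*Asymmetric requirements.* Suppose, as in [1], that minor destinations are charged only their shortest distance, and let $|T_A|\ge100k$. A separator of size less than $k$ separates some player from a major player, so stable networks are still $k$-connected. The proof of Theorem 14 applies with $T=T_A$ and $\beta_q=2c_B/(\delta_qA|T_A|)$. Its bounds therefore hold even between minor players, although nobody pays for their backup routes.

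*Unilateral purchases.* Suppose that identical players buy links unilaterally, as in [3]. Theorems 14 and 16 hold for Nash equilibria by the same proofs, which use only single additions and removals.

Theorem 17 holds as well if every link is bought by its core end. A buyer that drops a link leaves a relay with degree $k-1$, and no other purchase of that buyer repairs this. If it adds $j$ links, then $D_q-D_{q-i}\le i\lambda_k$ for $i\le\min\{j,q\}$ shows that its saving on $D_q$ is at most the sum of the $j$ bounds (9).

So, for $k=2$ and equal weights, the unilateral price of anarchy is $2^{\Theta(\sqrt{\log n})}$ throughout $9n\le c\le n^{2-\varepsilon}/4$. With a single route it is constant in this range [5].

## V. Conclusions

We have shown that, under $(\star)$, transfers between the two ends of a link suffice to produce networks that survive $k-1$ failures with short routes. With equal weights, the general upper bound on the price of anarchy does not deteriorate as $k$ grows, and it is attained, up to the constant in the exponent, over a wide range of link prices.

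Several questions remain. For the longest route, our factor $\Gamma$ is $2^{O(\sqrt{\log n})}$ only when $\log k=O(\sqrt{\log n})$. Does that bound hold for all $k$? Our proof relies on flow duality, so it does not cover the exact rare-failure cost of [1]. We have also treated only node-disjoint routes and only equilibria. It would be interesting to know whether natural link dynamics reach these networks quickly.

## References

[1] E. A. Meirom, S. Mannor and A. Orda, "Formation games of reliable networks," INFOCOM, 2015. arXiv:1412.8501.

[2] E. A. Meirom, S. Mannor and A. Orda, "Strategic formation of heterogeneous networks," arXiv:1604.08179, 2016.

[3] A. Fabrikant, A. Luthra, E. Maneva, C. H. Papadimitriou and S. Shenker, "On a network creation game," PODC, 2003.

[4] E. D. Demaine, M. Hajiaghayi, H. Mahini and M. Zadimoghaddam, "The price of anarchy in network creation games," *ACM Trans. Algorithms*, 8(2), 2012.

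[5] C. Àlvarez and A. Messegué, "On the price of anarchy for high-price links," WINE, 2019.

[6] M. Alimi, D. Bilò, H. Gawendowicz and P. Lenzner, "The price of anarchy of the sum network creation game is not constant," arXiv:2612.27395, 2026.

[7] C. Schlegel, "The price of anarchy in the max-distance network creation game is not constant," arXiv:2609.17395, 2026.

[8] M. Lavrov, P.-S. Loh and A. Messegué, "Distance-uniform graphs with large diameter," arXiv:1703.01477, 2017.

[9] J. Corbo and D. Parkes, "The price of selfish behavior in bilateral network formation," PODC, 2005.

[10] L. Kliemann, "The price of anarchy in bilateral network formation in an adversary model," arXiv:1308.1832, 2013.

[11] S. Goyal, S. Jabbari, M. Kearns, S. Khanna and J. Morgenstern, "Strategic network formation with attack and immunization," arXiv:1511.05196, 2015.

[12] H. Echzell, T. Friedrich, P. Lenzner and A. Melnichenko, "Flow-based network creation games," arXiv:2006.14964, 2020.

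[13] A. Chauhan, P. Lenzner, A. Melnichenko and M. Münn, "On selfish creation of robust networks," arXiv:1607.02071, 2016.

[14] R. K. Ahuja, T. L. Magnanti and J. B. Orlin, *Network Flows*. Prentice Hall, 1993.

[15] K. Murota, *Discrete Convex Analysis*. SIAM, 2003.

[16] D. Bilò, G. D'Angelo, L. Gualà, S. Leucci, G. Proietti and M. Rossi, "Finding single-source shortest $p$-disjoint paths: fast computation and sparse preservers," arXiv:2106.12293, 2021.

[17] D. R. Karger, P. N. Klein and R. E. Tarjan, "A randomized linear-time algorithm to find minimum spanning trees," *J. ACM*, 42(2), 1995.

[18] B. Gärtner and E. Welzl, "A simple sampling lemma: analysis and applications in geometric optimization," *Discrete Comput. Geom.*, 25, 2001.

[19] G. Bodwin and S. Patel, "A trivial yet optimal solution to vertex fault tolerant spanners," PODC, 2019.
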